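\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,dsfont,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newenvironment{proof}{{\it Proof :~}}{\hfill$\blacksquare$\medskip}
\newcommand{\Lav}{\Lambda_{\rm av}}
\newcommand{\Av}{\mathcal{M}}

\begin{document}

\title{Optimal scheduling of scalar impulses in linear positive delay systems with log-concave response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Briat's analysis of positive impulsive systems with a delay $h$, timer-dependent scalings can be used only when the impulse sequence is \emph{resonant}, meaning that it repeats with period $h$. We ask whether these sequences are also the best ones. We consider irreducible positive systems $\dot x(t)=Ax(t)+Gx(t-h)$ with scalar jumps $x(t_k^+)=\kappa x(t_k)$, $0<\kappa\ne1$, and minimize the growth exponent over all impulse sequences having a given rate $\nu$ and some positive minimum dwell-time. When the delayed loop has a log-concave response, as it does for all one-dimensional systems and for compartmental chains, the problem is solved exactly. The minimum is an explicit piecewise affine function of $\nu$ with corners at the multiples of $1/h$, and all the minimizers are described. If $\nu h$ is not an integer, the minimum is attained by alternating ever longer resonant phases, and no periodic sequence is optimal. Equally spaced impulses may need an arbitrarily large multiple of the optimal rate to stabilize the system. The main tool is an inequality for renewal equations with a log-concave kernel and a switched gain: the growth rate is at least the time average of the frozen growth rates, whatever the switching speed. For such kernels, this replaces the geometric-mean bound of Clairambault, Gaubert and Perthame by the best possible one. An example shows that log-concavity cannot be dropped.
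\end{abstract}

\section{Introduction}

The stability of a time-invariant linear positive system does not depend on the values of its delays \cite{HC,BriatDelay}. Once impulses are present, their position relative to the delay matters. Sufficient stability conditions have been derived from copositive functionals \cite{Zhu} and from bounds on the number of impulses in one delay window \cite{ZB}. Related equations describe the pulse culling of populations with a maturation delay, for which extinction conditions are given in \cite{Terry,YHZ}.

Briat \cite{Briat} studies positive impulsive systems by treating the delay as an uncertainty and using timer-dependent scalings. He finds that these scalings commute with the delay only if the dwell-times repeat with a period that divides the delay. For such sequences, which we call resonant, his conditions reduce to conditions on the zero-delay system. Resonance appears in \cite{Briat} as a restriction imposed by the method of proof. The objective of the present paper is to find out whether it is also singled out by the dynamics: \emph{given a number of impulses per unit of time, when should they be applied, and are the resonant sequences the answer?} We have not found this question in the literature.

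The closest results are comparisons between time-varying and averaged positive systems. Clairambault, Gaubert and Perthame \cite{CGP} bound the Floquet exponent from below by the Perron exponent obtained when the birth rates are replaced by their geometric means; see also \cite{CGL1,CGL2}. For our problem, this bound turns out to be attained only when the impulse rate is a multiple of $1/h$, so it does not identify the optimum at any other rate. Monmarch\'e, Schreiber and Strickler \cite{MSS} expand the exponent of a delay-free positive switched system in the limit of slow switching. The leading term is the average of the frozen exponents, and the first correction can have either sign. What is needed here is a comparison with this average that holds for every switching signal.

The first part of the paper establishes that comparison for renewal equations with log-concave kernels (Theorem~\ref{th:renewal}). When the kernel contains a pure delay, the excess over the frozen average is bounded below by a measure of the amount of switching. For delay systems with log-concave response, we obtain a matching upper bound (Theorem~\ref{th:switched}).

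The second part concerns irreducible positive systems whose jump matrix is a positive multiple of the identity. Without any log-concavity, the exponent of the averaged system, whose sign is given by the zero-delay test, is attained exactly by the asymptotically resonant sequences (Theorem~\ref{th:rigid}). The main result, Theorem~\ref{th:main}, assumes a log-concave response. It gives the least exponent at every rate, and it determines up to constant factors how far each sequence is from that value. The loss incurred by periodic sequences and the critical stabilizing rate follow from it. General jump matrices and delayed jumps, both of which are allowed in \cite{Briat}, are not covered.\medskip

\noindent\textbf{Notations.} Inequalities between vectors or matrices are entrywise, $\mathds{1}$ is the vector of ones and $\|\cdot\|$ is the maximum norm. The spectral abscissa of $M$ is $\alpha(M)$. The bracket $[P]$ equals $1$ if the statement $P$ is true and $0$ otherwise. A step function is piecewise constant with finitely many jumps in each bounded interval. The positive constants $c$ and $C$ may change from line to line.\medskip

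\noindent\textbf{Outline.} Section~\ref{sec:prel} sets up the problem. Section~\ref{sec:switched} treats systems with a switched delayed gain. Section~\ref{sec:imp} solves the scheduling problem and ends with two examples.

\section{Preliminaries}\label{sec:prel}

The systems under study are
\begin{equation}\label{eq:sys}
\begin{array}{rcl}
\dot x(t)&=&Ax(t)+Gx(t-h),\quad t\ne t_k,\\
x(t_k^+)&=&\kappa x(t_k),\\
x(s)&=&\phi(s),\quad s\in[-h,0],
\end{array}
\end{equation}
where $x(t)\in\mathbb{R}^n$ is left-continuous. Throughout the paper, $A$ is Metzler, $G$ is nonnegative and nonzero, $A+G$ is irreducible (no condition if $n=1$), $h>0$, $\kappa>0$ and $\kappa\ne1$.

Solutions depend monotonically on $\phi$. Each of them is therefore dominated in absolute value by a multiple of the solution starting from $\phi\equiv\mathds{1}$, and $x$ denotes that solution from now on.

\begin{definition}
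A \emph{schedule} is a finite or infinite set $\sigma=\{t_1<t_2<\cdots\}\subset[0,\infty)$ with a minimum dwell-time $\bar T>0$, that is, $t_{k+1}-t_k\ge\bar T$ for all $k$. For $t\in\mathbb{R}$, let
\[
N(t):=\#\{k:t_k<t\},\qquad m(t):=N(t)-N(t-h).
\]
The schedule has \emph{rate} $\nu$ if $N(t)/t\to\nu$. Its \emph{exponent} is $\Lambda(\sigma):=\limsup_{t\to\infty}t^{-1}\log\|x(t)\|$. It is \emph{$L$-periodic} if $\sigma=\sigma_0+L\mathbb{Z}_{\ge0}$ with $\sigma_0\subset[0,L)$, and \emph{resonant} if it is $h$-periodic. It is \emph{asymptotically resonant} if $m$ is constant outside a subset of $[0,\infty)$ of density zero.
\end{definition}

The integer $m(t)\le\lceil h/\bar T\rceil$ counts the impulses in the window $[t-h,t)$. For a resonant schedule it is constant on $[h,\infty)$. Apart from the convention at time $0$, the nonempty resonant schedules are the sequences for which \cite{Briat} allows unconstrained scalings.

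For $\gamma>0$ and $\nu\ge0$, define the real numbers $\lambda(\gamma)$ and $\Lav(\nu)$ by
\begin{equation}\label{eq:char}
\lambda=\alpha\big(A+\gamma e^{-\lambda h}G\big),\qquad
\Lav=\nu\log\kappa+\alpha\big(A+e^{-\Lav h}G\big).
\end{equation}
Each equation has exactly one solution, because its right-hand side is continuous and nonincreasing in the unknown. The \emph{frozen exponent} $\lambda(\gamma)$ is the exponent of $\dot y=Ay+\gamma Gy(t-h)$. The \emph{averaged exponent} $\Lav(\nu)$ is that of the system in which the impulses are replaced by the drift $\nu\log(\kappa)x$. It has the same sign as $\nu\log\kappa+\alpha(A+G)$, which is the exponent of the zero-delay impulsive system. Substitution in \eqref{eq:char} gives
\begin{equation}\label{eq:Lav}
\Lav(\nu)=\nu\log\kappa+\lambda(\kappa^{-\nu h}).
\end{equation}
We write $\Lambda_i:=\Lav(i/h)$ for $i\in\mathbb{Z}_{\ge0}$.

\begin{definition}\label{def:LC}
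The system has a \emph{log-concave response} if there exist a nonzero vector $w\ge0$ and a positive log-concave function $K$ on $(h,\infty)$ such that
\[
w^Te^{As}G=K(s+h)\,w^T\qquad\text{for all }s>0.
\]
\end{definition}

\begin{example}
The response is log-concave in the following cases.
\begin{enumerate}[(a)]
\item $A$ and $G$ share a positive left eigenvector. Then $K$ is an exponential. This covers every one-dimensional system, and every network with $A=aI$.
\item $A$ is tridiagonal with positive subdiagonal, and $G_{1n}$ is the only nonzero entry of $G$. This is a chain of compartments closed by a delayed feedback. Take for $w$ the last basis vector. The Laplace transform of $K(\cdot+h)$ is $G_{1n}\prod_iA_{i+1,i}/\det(zI-A)$, and $A$ has real eigenvalues. So $K(\cdot+h)$ is a convolution of one-sided exponentials, and convolution preserves log-concavity.
\end{enumerate}
\end{example}

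\begin{proposition}\label{prop:EL}
If the response is log-concave, then for every $\gamma>0$
\begin{equation}\label{eq:EL}
\gamma\int_h^\infty K(s)e^{-\lambda(\gamma)s}\,ds=1.
\end{equation}
Moreover, $\lambda(\gamma)$ is strictly convex in $\log\gamma$, and $\Lav$ is strictly convex.
\end{proposition}
\begin{proof}
Let $\lambda=\lambda(\gamma)$ and let $v>0$ be a Perron vector of $A+\gamma e^{-\lambda h}G$. By irreducibility, $\lambda>\alpha(A)$. Hence $v=\gamma e^{-\lambda h}\int_0^\infty e^{-\lambda s}e^{As}Gv\,ds$, and multiplying by $w^T$ gives \eqref{eq:EL}. Thus $\log\gamma\mapsto\lambda$ is the inverse of $\lambda\mapsto-\log\int K(s)e^{-\lambda s}ds$. The latter function is increasing, and it is strictly concave by H\"older's inequality. The last claim follows from \eqref{eq:Lav}.
\end{proof}

\begin{problem}\label{problem}
Given $\nu\ge0$, minimize $\Lambda(\sigma)$ over the schedules of rate $\nu$, and find all the minimizers.
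\end{problem}

\section{Growth analysis of positive systems with a switched delayed gain}\label{sec:switched}

Fix a finite set $\Gamma\subset(0,\infty)$. For a step function $g:\mathbb{R}\to\Gamma$, let $y$ be the solution of
\begin{equation}\label{eq:sw}
\dot y(t)=Ay(t)+g(t)Gy(t-h),\qquad y\equiv\mathds{1}\text{ on }[-h,0].
\end{equation}
If $a\ge0$ is such that $A+aI\ge0$, then $\dot y\ge-ay$. Consequently
\begin{equation}\label{eq:back}
0<y(s)\le e^{ah}y(t)\qquad\text{for all }t\ge0,\ s\in[t-h,t].
\end{equation}
The amount of switching in $g$ is measured by
\[
d_g(t):=\int_0^{h/2}[g(t-s)\ne g(t)]\,ds,\qquad D_g(T):=\int_0^Td_g(t)\,dt.
\]

\subsection{A general estimate}

The first estimate does not use log-concavity.

\begin{proposition}\label{prop:upper}
There exists $C>0$, depending only on $A,G,h$ and $\Gamma$, such that for all $g$ and all $T\ge0$
\[
\Big|\log\|y(T)\|-\int_0^T\lambda(g(t))\,dt\Big|\le C\big(1+D_g(T)\big).
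\]
\end{proposition}
\begin{proof}
For $\gamma\in\Gamma$, let $\ell_\gamma>0$ be a left Perron vector of $A+\gamma e^{-\lambda(\gamma)h}G$, and set
\[
V_\gamma(t):=\ell_\gamma^Ty(t)+\gamma\int_{t-h}^te^{\lambda(\gamma)(t-h-s)}\ell_\gamma^TGy(s)\,ds.
\]
Differentiation gives $\dot V_\gamma=\lambda(\gamma)V_\gamma+(g(t)-\gamma)\ell_\gamma^TGy(t-h)$. By \eqref{eq:back},
\[
\big|\log V_\gamma(t)-\log\|y(t)\|\big|\le C,\qquad
\Big|\frac{d}{dt}\log V_\gamma(t)-\lambda(g(t))\Big|\le C\,[g(t)\ne\gamma].
\]
Take a smooth probability density $\chi$ supported in $(0,h/2)$, and put $\pi_\gamma(t):=\int\chi(s)[g(t-s)=\gamma]\,ds$. These weights sum to one, and $\pi_\gamma(t)+|\dot\pi_\gamma(t)|\le Cd_g(t)$ whenever $\gamma\ne g(t)$. The function $W:=\sum_\gamma\pi_\gamma\log V_\gamma$ stays within a constant of $\log\|y\|$, and almost everywhere
\[
\dot W=\sum_\gamma\pi_\gamma\frac{d}{dt}\log V_\gamma+\sum_{\gamma\ne g(t)}\dot\pi_\gamma\log\frac{V_\gamma}{V_{g(t)}}.
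\]
Hence $|\dot W-\lambda(g)|\le Cd_g$, and it remains to integrate.
\end{proof}

\subsection{An inequality for renewal equations}

Log-concavity fixes the sign of the error in Proposition~\ref{prop:upper}. We prove this first for an abstract kernel, which need not come from a finite-dimensional system. In the following theorem only, $h=0$ is allowed.

\begin{theorem}[Frozen-rate inequality]\label{th:renewal}
Let $h\ge0$, let $K$ be positive and log-concave on $(h,\infty)$, and let the real numbers $\lambda(\gamma)$, $\gamma\in\Gamma$, satisfy \eqref{eq:EL}. There exists $c>0$, depending only on $K$ and $\Gamma$, with the following property. Let $g:\mathbb{R}\to\Gamma$ be an $L$-periodic step function and let $\mu\in\mathbb{R}$. Assume that a positive $L$-periodic Borel function $f$, with $f$ and $1/f$ bounded, satisfies
\begin{equation}\label{eq:super}
f(t)\ge g(t)\int_h^\infty K(s)e^{-\mu s}f(t-s)\,ds\qquad\text{for all }t.
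\end{equation}
Then
\[
\mu L\ge\int_0^L\lambda(g(t))\,dt+c\,D_g(L).
\]
\end{theorem}
\begin{proof}
The idea is to label each lag $s$ by a quantile $p$, and to use for each $p$ a clock in which that lag equals one.

\emph{Step 1: quantiles.} By \eqref{eq:EL}, $\gamma K(s)e^{-\lambda(\gamma)s}$ is a probability density on $(h,\infty)$. Being log-concave, it has a finite mean $1/\rho_\gamma$. Let $Q_\gamma:(0,1)\to(h,\infty)$ be the quantile function of the size-biased density $\rho_\gamma\,s\,\gamma K(s)e^{-\lambda(\gamma)s}$. This density is continuous and positive, so $Q_\gamma$ is an increasing $C^1$ diffeomorphism. Put $\omega_\gamma:=Q_\gamma'/Q_\gamma>0$. The definition of a quantile function gives
\begin{equation}\label{eq:quantile}
\rho_\gamma\gamma=\frac{e^{\lambda(\gamma)Q_\gamma}}{\omega_\gamma Q_\gamma^2K(Q_\gamma)},\qquad
\int_0^1\frac{dp}{Q_\gamma(p)}=\rho_\gamma.
\end{equation}
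Write $Q(t,p):=Q_{g(t)}(p)$, $\omega(t,p):=\omega_{g(t)}(p)$ and $r:=1/Q$.

\emph{Step 2: clocks.} Define $S=S(t,p)>0$ and an averaging operator $\Av$ by
\begin{equation}\label{eq:S}
\int_{t-S}^tr(u,p)\,du=1,\qquad
(\Av\psi)(t,p):=\int_{t-S}^t\psi(u,p)\,r(u,p)\,du.
\end{equation}
In particular $S=\Av Q>h$. Fix $p$ and use the coordinate $\xi=\int_0^tr(u,p)\,du$. The map $t\mapsto t-S$ becomes $\xi\mapsto\xi-1$, the operator $\Av$ becomes the average over $[\xi-1,\xi]$, and $L$-periodic functions remain periodic. Therefore every bounded $L$-periodic function $\psi$ satisfies
\begin{equation}\label{eq:inv}
\int_0^L\psi(t-S)\,r\,dt=\int_0^L(\Av\psi)\,r\,dt=\int_0^L\psi\,r\,dt.
\end{equation}

\emph{Step 3: change of variables.} Now fix $t$. Since $r$ is strictly decreasing in $p$, the function $p\mapsto S(t,p)$ is continuous and strictly increasing. It is $C^1$ except on the locally finite set of those $p$ for which $t-S$ is a jump of $g$. Differentiating \eqref{eq:S} and using $\partial_pr=-\omega r$ gives
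\[
\partial_pS=Q(t-S,p)\,\Av\omega.
\]
Substitute $s=S(t,p)$ in \eqref{eq:super}, multiply by $\rho_{g(t)}/f(t)$, and use both identities in \eqref{eq:quantile}. The result is
\begin{equation}\label{eq:X}
\int_0^1r\,dp\ge\int_0^1X\,r\,dp,\qquad
X:=e^{\lambda(g)Q-\mu S}\;\frac{K(S)}{K(Q)}\;\frac{\Av\omega}{\omega}\;\frac{f(t-S)Q(t-S,p)}{f(t)Q(t,p)}.
\end{equation}

\emph{Step 4: integration over a period.} Fix $p$ again. The logarithms of the four factors of $X$ are bounded in $t$. We integrate each of them against $r\,dt$ over $[0,L]$ and apply \eqref{eq:inv}.
\begin{itemize}
\item The first gives $\int_0^L\lambda(g)\,dt-\mu L$, because $Qr=1$ and $S=\Av Q$.
\item The second gives a nonnegative number, because $\log K(\Av Q)\ge\Av\log K(Q)$ by log-concavity.
\item The third gives $R(p):=\int_0^L(\log\Av\omega-\Av\log\omega)\,r\,dt$, which is nonnegative by Jensen's inequality.
\item The fourth gives zero.
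\end{itemize}
Since $X-1\ge\log X$, we get $\int_0^L(X-1)r\,dt\ge\int_0^L\lambda(g)\,dt-\mu L+R(p)$. The function $r$ is integrable on $[0,L]\times(0,1)$ by \eqref{eq:quantile}. So \eqref{eq:X} and Tonelli's theorem show that $\iint(X-1)r\le0$, and hence
\begin{equation}\label{eq:R}
\mu L\ge\int_0^L\lambda(g(t))\,dt+\int_0^1R(p)\,dp.
\end{equation}

\emph{Step 5: the remainder.} If $h=0$, then $D_g=0$ and we are done. Let $h>0$ and $\gamma\ne\gamma'$. Then $\lambda(\gamma)\ne\lambda(\gamma')$, so $\log(Q_\gamma/Q_{\gamma'})$ is not identically zero. It tends to zero as $p\to0$, because both quantiles tend to $h$. Its derivative $\omega_\gamma-\omega_{\gamma'}$ is therefore not identically zero. As $\Gamma$ is finite, there exist a compact interval $P\subset(0,1)$ and $c_1>0$ such that $\int_P(\omega_\gamma-\omega_{\gamma'})^2dp\ge c_1$ for all $\gamma\ne\gamma'$.

Choose $M$ such that $\omega_\gamma\le M$ and $Q_\gamma\le M$ on $P$ for all $\gamma$. On $(0,M]$, the second derivative of the logarithm is at most $-M^{-2}$. The Jensen gap in $R(p)$ is thus at least $1/(2M^2)$ times the variance of $\omega$ under $r\,du$ on $[t-S,t]$. This window contains $[t-h,t]$, so for $p\in P$
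\[
R(p)\ge\frac1{4M^5}\int_0^L\iint_{[t-h,t]^2}\big(\omega(u,p)-\omega(u',p)\big)^2\,du\,du'\,dt.
\]
Integrating over $P$ and using periodicity gives
\[
\int_PR\,dp\ge\frac{c_1}{2M^5}\int_0^L\!\!\int_0^h(h-s)[g(t-s)\ne g(t)]\,ds\,dt\ge\frac{c_1h}{4M^5}D_g(L).
\]
Together with \eqref{eq:R}, this is the claim.
\end{proof}

\begin{remark}
The renewal equation also describes a one-dimensional gas with nearest-neighbour potential $-\log K$ and activity $g$. In that language, Theorem~\ref{th:renewal} says that the local density approximation, justified for slowly varying densities in \cite{JLM2}, is a one-sided bound when the potential is convex. An exponential $K$ corresponds to hard rods. In that case the inequality without remainder can also be derived from Percus' exact functional \cite{Percus} and H\"older's inequality. Unit-mass shifts such as \eqref{eq:S} are a standard device of density functional theory \cite{Seidl,JLM1}. Here a separate shift is used for each size-biased quantile.
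\end{remark}

\subsection{A two-sided estimate}

We now return to \eqref{eq:sw}, with no periodicity assumption.

\begin{theorem}\label{th:switched}
Assume that the response is log-concave. There exist $c,C>0$, depending only on $A,G,h$ and $\Gamma$, such that for all step functions $g:\mathbb{R}\to\Gamma$ and all $T>0$
\[
c\,D_g(T)-C\le\log\|y(T)\|-\int_0^T\lambda(g(t))\,dt\le C\,D_g(T)+C.
\]
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, let $\tilde g$ be the $T$-periodic function equal to $g$ on $[0,T)$, and let $\tilde y$ be the corresponding solution of \eqref{eq:sw}. Put $Y:=\max_{s\in[T-h,T]}\|y(s)\|$. The function $\tilde y(\cdot+T)$ solves the same equation as $\tilde y$, with initial condition at most $Y\mathds{1}$. Hence $\tilde y(t+T)\le Y\tilde y(t)$ for all $t\ge-h$.

Let $u(t):=\tilde g(t)w^T\tilde y(t-h)$ for $t\ge0$, and $u(t):=0$ for $t<0$. Variation of constants and Definition~\ref{def:LC} give, for $t\ge h$,
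\[
w^T\tilde y(t-h)=w^Te^{A(t-h)}\mathds{1}+\int_h^\infty K(s)u(t-s)\,ds.
\]
The integral vanishes for $t<h$. Thus $u(t)\ge\tilde g(t)\int_h^\infty K(s)u(t-s)\,ds$ for every real $t$. For $\mu>T^{-1}\log Y$, set
\[
f(t):=\sum_{i\in\mathbb{Z}}e^{-\mu(t+iT)}u(t+iT).
\]
This function is $T$-periodic and satisfies \eqref{eq:super} with the gain $\tilde g$. On $[0,T)$ it lies between $e^{-\mu t}u(t)$ and $e^{-\mu t}u(t)/(1-Ye^{-\mu T})$, so $f$ and $1/f$ are bounded. Apply Theorem~\ref{th:renewal} and let $\mu$ decrease to $T^{-1}\log Y$ to obtain
\[
\log Y\ge\int_0^T\lambda(g(t))\,dt+c\,D_{\tilde g}(T).
\]
Finally, $Y\le e^{ah}\|y(T)\|$ by \eqref{eq:back}, and $D_{\tilde g}(T)\ge D_g(T)-h^2/4$.
\end{proof}

\begin{remark}
Suppose that the response is log-concave and that $g$ takes each value $\gamma$ with asymptotic frequency $p_\gamma$. By Theorem~\ref{th:switched}, the exponent of \eqref{eq:sw} is at least $\sum p_\gamma\lambda(\gamma)$, with equality if and only if $D_g(T)=o(T)$. Equality is achieved by ever longer phases, so no better bound can be given in terms of the frequencies. The geometric-mean bound of \cite{CGP,CGL2} is $\lambda(\prod\gamma^{p_\gamma})$. By Proposition~\ref{prop:EL}, it is strictly smaller as soon as two of the frequencies are positive.
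\end{remark}

\section{Optimal scheduling for impulsive linear positive systems with delays}\label{sec:imp}

\subsection{Preliminaries}

The impulses in \eqref{eq:sys} are removed by the classical substitution $y(t)=\kappa^{-N(t)}x(t)$; see \cite{YZ}. The function $y$ is continuous and solves \eqref{eq:sw} with
\[
g(t)=\kappa^{-m(t)},\qquad \Gamma=\{\kappa^{-i}:0\le i\le\lceil h/\bar T\rceil\}.
\]
Since $\kappa\ne1$, we have $d_g=d_m$ and $D_g=D_m$. Moreover $\int_0^Tm\,dt=\int_{T-h}^TN\,dt=hN(T)+O(1)$. Thus $m$ has mean value $\nu h$ when the rate is $\nu$, and \eqref{eq:Lav} gives
\begin{equation}\label{eq:transfer}
\log\|x(T)\|-\int_0^T\Lambda_{m(t)}\,dt=\log\|y(T)\|-\int_0^T\lambda(g(t))\,dt+O(1).
\end{equation}

\subsection{Exactness of the zero-delay test}

The next result does not assume log-concavity. Its inequality is an adaptation of the argument of \cite{CGP}, and our interest is in the case of equality.

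\begin{theorem}[Necessity of resonance]\label{th:rigid}
Every schedule $\sigma$ of rate $\nu$ satisfies $\Lambda(\sigma)\ge\Lav(\nu)$. Equality holds if and only if $\sigma$ is asymptotically resonant, which requires $\nu h$ to be an integer.
\end{theorem}
\begin{proof}
If $\sigma$ is asymptotically resonant, then $m=\nu h$ outside a set of density zero and $D_m(T)=o(T)$. Equality then follows from Proposition~\ref{prop:upper} and \eqref{eq:transfer}.

In general, let $\gamma:=\kappa^{-\nu h}$, $\lambda:=\lambda(\gamma)$ and $\delta(t):=(\nu h-m(t))\log\kappa$. The mean value of $\delta$ is zero. Let $\ell,v>0$ be left and right Perron vectors of $A+\gamma e^{-\lambda h}G$, and put
\[
z_i(t):=\log\frac{e^{-\lambda t}y_i(t)}{v_i},\qquad
\hat A_{il}:=[i\ne l]\,\ell_iA_{il}v_l,\qquad
\hat G_{il}:=\gamma e^{-\lambda h}\ell_iG_{il}v_l.
\]
With $\zeta_{il}(t):=\delta(t)+z_l(t-h)-z_i(t)$, equation \eqref{eq:sw} reads
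\begin{equation}\label{eq:z}
\ell_iv_i\dot z_i=\sum_l\hat A_{il}(e^{z_l-z_i}-1)+\sum_l\hat G_{il}(e^{\zeta_{il}}-1).
\end{equation}
The eigenvector equations show that the $i$th row and the $i$th column of $\hat A+\hat G$ have the same sum. Hence $\sum_{i,l}(\hat A_{il}+\hat G_{il})(z_l-z_i)=0$. Set $\eta(s):=e^s-1-s\ge0$ and
\[
U(t):=\sum_i\ell_iv_iz_i(t)+\sum_{i,l}\hat G_{il}\int_{t-h}^tz_l(s)\,ds.
\]
Then
\[
\dot U=\delta\sum_{i,l}\hat G_{il}+E,\qquad
E:=\sum_{i,l}\hat A_{il}\,\eta(z_l-z_i)+\sum_{i,l}\hat G_{il}\,\eta(\zeta_{il})\ge0.
\]
By \eqref{eq:back}, $U(t)\le C_0(\log\|y(t)\|-\lambda t)+C$, where $C_0:=\ell^Tv+h\sum\hat G_{il}$. Together with \eqref{eq:Lav}, this yields
\[
C_0\big(\Lambda(\sigma)-\Lav(\nu)\big)\ge\limsup_{T\to\infty}\frac1T\int_0^TE\,dt\ge0.
\]

Call a function negligible if its absolute value has mean value zero. If $\Lambda(\sigma)=\Lav(\nu)$, then $E$ is negligible. For every $\varepsilon>0$ there is $C_\varepsilon$ such that $|s|+|e^s-1|\le\varepsilon+C_\varepsilon\eta(s)$ for all $s$. So $z_l-z_i$ is negligible when $\hat A_{il}>0$, $\zeta_{il}$ is negligible when $\hat G_{il}>0$, and every $\dot z_i$ is negligible by \eqref{eq:z}. It follows that $z_l(t)-z_l(t-h)$ is negligible, and hence so is $\delta+z_l-z_i$ when $\hat G_{il}>0$.

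By irreducibility, the graph of $\hat A+\hat G$ has a cycle, possibly a loop, that contains an edge of $\hat G$. Summing along this cycle cancels the $z_i$ and leaves a positive multiple of $\delta$. Therefore $m-\nu h$ is negligible. As $m$ is integer-valued, $\sigma$ is asymptotically resonant.
\end{proof}

Replacing $(A,G)$ by $(A-\beta I,e^{-\beta h}G)$ subtracts $\beta$ from both $\Lambda(\sigma)$ and $\Lav(\nu)$. If $\sigma$ has a rate and is not asymptotically resonant, a suitable $\beta$ therefore gives a system that is unstable along $\sigma$ although its zero-delay counterpart is stable. In this sense the periodicity restriction in \cite{Briat} is not an artefact of the scalings.

\subsection{Optimal schedules}

Write $\nu h=j+\theta$, with $j\in\mathbb{Z}_{\ge0}$ and $\theta\in[0,1)$. For a schedule $\sigma$ of rate $\nu$, define
\begin{align*}
\Lambda_*(\nu)&:=(1-\theta)\Lambda_j+\theta\Lambda_{j+1},\\
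\mathcal{E}(\sigma)&:=\limsup_{T\to\infty}\frac1T\int_0^T\Big(d_m(t)+\big[m(t)\notin\{j,j+1\}\big]\Big)dt.
\end{align*}
The \emph{detuning} $\mathcal{E}(\sigma)$ depends only on the impulse times and on $h$. It vanishes when, on average, the number of impulses per delay window is locally constant and equal to $j$ or $j+1$. Problem~\ref{problem} is solved by the following result.

\begin{theorem}[Optimal schedules]\label{th:main}
Assume that the system \eqref{eq:sys} has a log-concave response.
\begin{enumerate}[(a)]
\item For every $\bar T>0$ there exist $c,C>0$ such that every schedule with minimum dwell-time $\bar T$ and with a rate $\nu$ satisfies
\[
c\,\mathcal{E}(\sigma)\le\Lambda(\sigma)-\Lambda_*(\nu)\le C\,\mathcal{E}(\sigma).
\]
\item For every $\nu\ge0$, the minimum of $\Lambda(\sigma)$ over the schedules of rate $\nu$ is $\Lambda_*(\nu)$. The minimizers are exactly the schedules with $\mathcal{E}(\sigma)=0$. One of them has all its dwell-times in $[h/(j+1),h/j]$, where $h/0:=\infty$.
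\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\varepsilon_i:=\Lambda_i-\Lambda_j-(i-j)(\Lambda_{j+1}-\Lambda_j)$. By the strict convexity of $\Lav$, this number is zero for $i\in\{j,j+1\}$ and positive for all other $i\in\mathbb{Z}_{\ge0}$. Since $m$ has mean value $j+\theta$,
\[
\int_0^T\Lambda_{m(t)}\,dt=\Lambda_*(\nu)T+\int_0^T\varepsilon_{m(t)}\,dt+o(T).
\]
Combine this identity with \eqref{eq:transfer} and Theorem~\ref{th:switched}. The constants are uniform because $m$ and $j$ range over finite sets that depend only on $h/\bar T$.

(b) By (a), it suffices to construct a schedule of rate $\nu$ with zero detuning and the stated dwell-times. If $\theta=0$, use equally spaced impulses, or none if $\nu=0$.

Let $\theta>0$. For an integer $q\ge1$, set $L:=q/\nu$ and
\[
b(t):=\begin{cases}(j+1)/h,&0\le t<\theta L,\\ j/h,&\theta L\le t<L,\end{cases}
\]
so that $\int_0^Lb=q$. The \emph{block} of size $q$ is the interval $[0,L)$ with impulses at the first times at which $\int_0^tb$ reaches $0,1,\ldots,q-1$. When blocks are concatenated, the integral of $b$ between consecutive impulses is one. The dwell-times thus lie in $[h/(j+1),h/j]$.

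Whenever the window $[t-h,t)$ lies in the first phase of a block, $m(t)=j+1$. Whenever it lies in the second phase, $m(t)=j$. Each block therefore contributes at most a constant, independent of $q$, to the integral defining $\mathcal{E}$. Concatenate the blocks of sizes $1,2,3,\ldots$. The interval $[0,T]$ meets $O(\sqrt T)$ blocks, and $N(T)=\nu T+O(\sqrt T)$. This schedule has rate $\nu$ and zero detuning.
\end{proof}

By Proposition~\ref{prop:EL}, the optimal exponent $\Lambda_*$ has a corner at every positive multiple of $1/h$. Between two consecutive multiples, every periodic schedule falls short of it.

\begin{corollary}[Periodic schedules]\label{cor:periodic}
Assume that the response is log-concave.
\begin{enumerate}[(a)]
\item Let $\nu h\notin\mathbb{Z}$ and $\bar T>0$. There exists $c>0$ such that, for every $L$, every $L$-periodic schedule of rate $\nu$ and minimum dwell-time $\bar T$ has exponent at least $\Lambda_*(\nu)+c/L$.
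\item Let $\nu h\notin\mathbb{Z}$. There exists $C>0$ such that, for every $L\in\nu^{-1}\mathbb{Z}_{>0}$, some $L$-periodic schedule of rate $\nu$ and minimum dwell-time $h/(j+1)$ has exponent at most $\Lambda_*(\nu)+C/L$.
\item For $\nu$ in a compact subset of $(0,\infty)$, the exponent of equally spaced impulses of rate $\nu$ exceeds $\Lambda_*(\nu)$ by an amount between $c\operatorname{dist}(\nu h,\mathbb{Z})$ and $C\operatorname{dist}(\nu h,\mathbb{Z})$.
\end{enumerate}
\end{corollary}
\begin{proof}
In each case we estimate $\mathcal{E}$ and apply Theorem~\ref{th:main}(a). Put $\vartheta:=\operatorname{dist}(\nu h,\mathbb{Z})$.

(a) The function $\bar m(t):=\frac2h\int_0^{h/2}m(t-s)\,ds$ is Lipschitz, with a constant depending only on $h$ and $\bar T$. For large $t$ it is $L$-periodic with mean $\nu h$, so it takes the value $\nu h$ in every period. Around such a time, it stays at distance at least $\vartheta/2$ from $\mathbb{Z}$ on an interval of fixed length. We take this length smaller than $\bar T$, and hence smaller than $L$. On that interval, $\vartheta/2\le|\bar m-m|\le Cd_m$. Therefore $\mathcal{E}\ge c/L$.

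(b) Repeat the block of size $\nu L$. Then $\mathcal{E}\le C/L$.

(c) If $\vartheta=0$, then $\mathcal{E}=0$. Otherwise, for large $t$, $m$ alternates between the values $j$ and $j+1$. In each period of length $1/\nu$ there is a short phase of length $\vartheta/\nu$ and a long phase of length at least $1/(2\nu)$. If $m(t-s)\ne m(t)$, one of the two times lies in a short phase, so $\mathcal{E}\le h\vartheta$. Counting only the pairs of times lying within $h/4$ on opposite sides of the start of a short phase gives
\[
\mathcal{E}\ge\nu\min\Big\{\frac\vartheta\nu,\frac h4\Big\}\min\Big\{\frac1{2\nu},\frac h4\Big\}\ge c\,\vartheta.
\]
\end{proof}

\subsection{The critical stabilizing rate}

\begin{corollary}\label{cor:rate}
Assume that the response is log-concave, that $\alpha(A+G)>0$ and that $\kappa<1$. Let $\nu_0:=\alpha(A+G)/|\log\kappa|$ be the critical rate of the zero-delay system, and set
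\[
j_0:=\lfloor\nu_0h\rfloor,\qquad
\nu_*:=\frac1h\Big(j_0+\frac{\Lambda_{j_0}}{\Lambda_{j_0}-\Lambda_{j_0+1}}\Big).
\]
For $\nu\ge0$, the following are equivalent:
\begin{enumerate}[(a)]
\item some schedule of rate $\nu$ has a negative exponent;
\item some periodic schedule of rate $\nu$ has a negative exponent;
\item $\nu>\nu_*$.
\end{enumerate}
Moreover $\nu_*\ge\nu_0$, with equality if and only if $\nu_0h$ is an integer.
\end{corollary}
\begin{proof}
By \eqref{eq:char}, $\Lav$ is strictly decreasing and vanishes at $\nu_0$. So $\Lambda_*$ is strictly decreasing, $\Lambda_{j_0}\ge0>\Lambda_{j_0+1}$, and $\nu_*$ is the zero of $\Lambda_*$. Theorem~\ref{th:main} shows that (a) implies (c). If (c) holds, then (b) follows from Corollary~\ref{cor:periodic}(b) with $L$ large, or from equal spacing if $\nu h$ is an integer. Clearly (b) implies (a). The last claim is the strict convexity of $\Lav$.
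\end{proof}

In particular, suppose that the unforced error dynamics of an interval observer from \cite{Briat} has the form \eqref{eq:sys} and meets these assumptions. Then $\nu_*$ is the infimum of the rates of discrete corrections for which the error can be made to decay exponentially.

\subsection{Examples}

\subsubsection{Equal spacing can be arbitrarily wasteful}

Consider $\dot x(t)=x(t-1)$. Here $\Lambda_i$ solves $\Lambda=i\log\kappa+e^{-\Lambda}$, so that $\Lambda_0\approx0.567$. For $\kappa=e^{-1-e}$ we have $\Lambda_1=-1$, and therefore
\[
\nu_0=\frac1{1+e}\approx0.269,\qquad \nu_*=\frac{\Lambda_0}{1+\Lambda_0}\approx0.362,\qquad \Lambda_*(1/2)\approx-0.216.
\]
At rate $1/2$, the optimum is achieved by long bursts of impulses one time unit apart, separated by pauses of the same length.

By contrast, no infinite schedule whose dwell-times are all at least $2$ stabilizes this system, whatever the value of $\kappa$. Indeed, let $I_k:=\int_{t_k-1}^{t_k}x(s)\,ds$. Then $x(t_k+1)\ge I_k$, and $x$ is nondecreasing between impulses. So $x\ge I_k$ on $[t_k+1,t_{k+1}]$, which gives $I_{k+1}\ge I_k>0$. Equally spaced impulses thus always need a rate above $1/2$. As $\kappa\to0$, however, $\Lambda_1\to-\infty$ and $\nu_*\to0$.

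\subsubsection{Log-concavity cannot be dropped}

Let
\[
A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad G=\begin{bmatrix}1&0\\0&0\end{bmatrix}.
\]
The identity in Definition~\ref{def:LC} holds with $w=(1,0)^T$ and $K(s+h)=\cosh s$, which is not log-concave. Fix $\kappa$, take $\nu=1/(2h)$ and let $h\to0$. Then $\lambda(\gamma)$ tends to $\varphi(\gamma):=\alpha(A+\gamma G)=(\gamma+\sqrt{\gamma^2+4})/2$, and hence
\[
\Lambda_*(\nu)-\nu\log\kappa\longrightarrow\tfrac12\big(\varphi(1)+\varphi(1/\kappa)\big).
\]
Put $\bar\gamma:=(1+1/\kappa)/2$. Since $\varphi$ is strictly convex, we can choose $\mu>\varphi(\bar\gamma)$ below this limit.

For the equally spaced schedule $\sigma=2h\mathbb{Z}_{\ge0}$, the gain $g$ alternates between $1/\kappa$ and $1$ on intervals of length $h$. So $\psi(t):=\int_0^t(g-\bar\gamma)\,ds$ is $O(h)$, uniformly in $t\ge-h$. Let $v>0$ be a Perron vector of $A+\bar\gamma G$, and put $\bar y(t):=e^{\mu t}(v+\psi(t)Gv)$. Then
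\[
\dot{\bar y}(t)-A\bar y(t)-g(t)G\bar y(t-h)=e^{\mu t}\big((\mu-\varphi(\bar\gamma))v+O(h)\big).
\]
For small $h$, the function $\bar y$ is thus a positive supersolution of \eqref{eq:sw}, and $\Lambda(\sigma)\le\nu\log\kappa+\mu<\Lambda_*(\nu)$. The conclusion of Theorem~\ref{th:main} fails for this system.

\section{Conclusion and future works}

For irreducible positive delay systems with scalar jumps, the resonance condition of \cite{Briat}, taken in an asymptotic sense, characterizes the schedules that attain the averaged exponent. When the response is log-concave, the best exponent at every rate is obtained by sharing time between the two nearest resonant rates, and the loss of any other schedule is comparable to its detuning.

Three questions remain open. The first is the optimal exponent for responses that are not log-concave, when $\nu h$ is not an integer. The second is the extension to general jump matrices and to delayed jumps, for which the impulses no longer reduce to a scalar gain. The third is the corresponding scheduling problem for the hybrid $L_1/\ell_1$-gain, where the transient growth during long phases has to be weighed against the loss of order $1/L$ in the exponent.

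\end{document}
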